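# Worst-Case Priors for a Myopic Bayesian Algorithm for Global Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The myopic Bayesian algorithm places each observation of an unknown function so as to minimize the expected posterior variance of its maximum. We determine the order of its mean squared error in the worst case over priors on the $\alpha$-Hölder functions on $[0,1]^d$, where $0<\alpha\le1$, the Hölder constant is 1 and the maximum has finite variance. Observations are exact and the function is drawn from the prior. After $n$ observations the worst-case error is of order $n^{-\alpha/(\alpha+d)}$, while a uniform grid guarantees $n^{-2\alpha/d}$. If the sites are chosen $k$ at a time, the order is $\Lambda^{-2\alpha/d}(\Lambda/n)^{\alpha/(\alpha+d)}$ with $\Lambda=k\min\{k,\log(en/k)\}$, uniformly in $k$. Repeatedly carrying out optimal sequential plans of a fixed length does not change the exponent. For each Gaussian prior with $\alpha$-Hölder paths, the one-point algorithm does attain the grid rate.

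**Key words.** Bayesian optimization, myopic algorithm, lower bound, approximate degree.

Consider estimating the maximum of a random function from its values at sequentially chosen sites. Calvin (1993) proposed taking each observation where it most reduces, on average, the conditional variance of the maximum. He proved that this myopic algorithm is consistent for the Brownian motion prior, and showed with a random walk of four steps that it can fail to be optimal. This paper asks how large that failure can be, and what rate of convergence can be guaranteed when the prior is arbitrary.

For priors on the 1-Lipschitz functions on the unit interval, the answer is that the algorithm needs on the order of $\epsilon^{-4}$ observations in the worst case to reach root mean squared error $\epsilon$. A uniform grid needs only $O(\epsilon^{-1})$. The slow rate occurs even for priors under which two fixed observations determine the maximum exactly.

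More generally, for $\alpha$-Hölder functions of $d$ variables and $n$ sites chosen in batches of $k$, we show that the worst-case mean squared error is within constant factors of

$$\rho(n,k)=\Lambda^{-2\alpha/d}\Big(\frac{\Lambda}{n}\Big)^{\alpha/(\alpha+d)},\qquad \Lambda=k\min\Big\{k,\ \log\frac{en}{k}\Big\}. \tag{1}$$

This is comparable to the grid rate $n^{-2\alpha/d}$ exactly when the number of rounds $n/k$ stays bounded. In the worst case, then, the algorithm is harmed by the opportunity to adapt.

The myopic algorithm is an instance of what is now called stepwise uncertainty reduction. Bect, Bachoc and Ginsbourger (2019) proved almost sure consistency for a class of such methods under Gaussian priors, and raised the problem of finding rates. For the related expected improvement rule, again with Gaussian priors, Bull (2011) gives rates and Yarotsky (2013) gives examples of inconsistency. Lower bounds for myopic rules in other Bayesian design problems appear in Golovin, Krause and Ray (2010), Garnett et al. (2012) and Mussmann (2026). From such examples we take the idea of distracting a greedy rule from observations that are useful only in combination. A maximum cannot be hidden completely in this way, because every observed value is a lower bound for it, and this is why there is a rate to be found. We know of no earlier determination of that rate, even for $k=1$.

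The dependence on $k$ comes from polynomial approximation of the Boolean OR function (Nisan and Szegedy, 1994). We use a dual polynomial of Bogdanov, Mande, Thaler and Williamson (2019). The grouping of sites in Section 3 and the random placement in Section 4 are adapted from work on the trade-off between degree and coefficient size (Servedio, Tan and Thaler, 2012; Bogdanov and Williamson, 2017; Huang and Viola, 2022). A logarithm like the one in $\Lambda$ occurs in support size estimation (Wu and Yang, 2019).

Sections 1 and 2 give the notation and the algorithms. Section 3 proves the upper bounds, and Section 4 constructs the priors that give the lower bounds.

## 1. Notation

Let $K=[0,1]^d$, with distances measured in the maximum norm. Fix $0<\alpha\le1$ and put $\gamma=d/\alpha\ge1$. For $f\in C(K)$ write $Y=\max_K f$. Let $\mathcal P$ be the set of Borel probabilities on $C(K)$ under which $EY^2<\infty$ and, almost surely,

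$$|f(s)-f(t)|\le\|s-t\|^\alpha\qquad(s,t\in K).$$

For a given prior set $m=EY$ and $V=\operatorname{Var}Y$. Let $\mathcal F_n$ be the $\sigma$-field generated by the first $n$ observations, and let $V_n=\operatorname{Var}(Y\mid\mathcal F_n)$. Then $EV_n$ is the mean squared error of the estimate $E(Y\mid\mathcal F_n)$.

For real $N\ge1$, divide $K$ into $\lfloor N^{1/d}\rfloor^d$ equal cubes and let $S_N$ be the set of their centers. This grid has at most $N$ points, and for priors in $\mathcal P$

$$0\le Y-\max_{S_N}f\le N^{-1/\gamma}. \tag{2}$$

In particular, observing $S_n$ gives $V_n\le n^{-2\alpha/d}$.

The letters $c$ and $C$ denote positive constants that depend only on $\alpha$ and $d$ and may change from line to line.

## 2. Myopic Algorithms

A *batch* is a list $B$ of $k$ sites, with repetitions allowed. Its *gain* is

$$G(B)=V-E\operatorname{Var}(Y\mid f(B))=\operatorname{Var}E(Y\mid f(B)),$$

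and we write $G=\sup_BG(B)$.

In each round, the *$k$-point myopic algorithm* observes a batch of largest gain under the current posterior. Ties may be broken in any measurable way. If the supremum is not attained, we allow any batch whose gain is at least half the supremum and at least the gain of $S_k$. Calvin's algorithm is the case $k=1$.

The *$k$-step algorithm* is defined in the same way, with sequential plans of $k$ observations in place of batches. In such a plan each site may depend on the values seen earlier in the round. The plan is carried out in full before a new one is chosen.

For both algorithms we write $n=Jk$, where $J\ge1$ is the number of rounds. Note that $k\le\Lambda\le n$. The numbers $v_j=EV_{jk}$ are nonincreasing, and $v_j-v_{j+1}$ is the expected gain in round $j+1$.

The first lemma rests on the inequality $E(Y\mid f(t))\ge f(t)$, which Calvin used to show that the sites become dense under the Brownian prior.

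LEMMA 1. *For any prior on $C(K)$ with $EY^2<\infty$ and any nonempty finite $S\subset K$,*

$$E\big(\max_Sf-m\big)_+^2\le\lceil |S|/k\rceil\,G.$$

*Proof.* For each batch, $E(Y\mid f(B))\ge\max_Bf$, so $E(\max_Bf-m)_+^2\le G$. Cover $S$ by $\lceil|S|/k\rceil$ batches and add. ■

## 3. Rates of Convergence

Lemma 1 controls the deviations of $Y$ above its mean. The next lemma accounts for those below the mean as well.

LEMMA 2. *Let the prior belong to $\mathcal P$, let $N\ge k$, and let $s$ be an integer with $1\le s\le(k+1)/2$. Put*

$$H=(sk)^{-1/\gamma},\qquad U=N^{-1/\gamma}+(2NG/k)^{1/2}.$$

*Then*

$$V\le U^2+4G+CHU+2\cdot36^s\,k^{-1/\gamma}\sqrt G. \tag{3}$$

*Proof.* By (2), Lemma 1 and Minkowski's inequality,

$$E(Y-m)_+^2\le U^2. \tag{4}$$

Let $b=k^{-1/\gamma}$ and $Y'=E(Y\mid f(S_k))$. By (2), $|Y-Y'|\le b$. On the event $m-Y>2b$ we therefore have $m-Y'\ge(m-Y)/2$, and so

$$E\big[(m-Y)^2;\ m-Y>2b\big]\le4\operatorname{Var}Y'\le4G. \tag{5}$$

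It remains to treat $0<m-Y\le2b$. Let $T_s$ be the Chebyshev polynomial of degree $s$, and define

$$p(z)=\Big(\frac{1-T_s(1-2z)}{2s^2z}\Big)^2=\sum_{i=0}^{2s-2}a_iz^i .$$

For $z=\sin^2\phi$ this is the Jackson kernel $(\sin s\phi/(s\sin\phi))^4$. Hence

$$p(0)=1,\qquad 0\le p(z)\le\min\{1,(s^2z)^{-2}\}\quad(0<z\le1).$$

The roots of $T_s(1-2z)$ are positive, so its coefficients alternate in sign, and their absolute values add up to $T_s(3)\le6^s$. It follows that $\sum|a_i|\le36^s$.

Fix $0<D\le2b$. Draw $k$ uniform sites, independent of each other and of $f$. From them form $2s-2$ disjoint groups of size $g=\lfloor k/(2s-1)\rfloor\ge k/(4s)$. Let $I_i$ be the indicator that $f>m-D$ at some site of group $i$. Given $f$, these indicators are independent, with mean

$$z=1-(1-\theta)^g,\qquad\theta=\operatorname{vol}\{t\in K:f(t)>m-D\}.$$

Thus $p(z)$ is the conditional mean, given $f$, of $\sum_ia_iI_1\cdots I_i$. Given the sites, this sum is a function of the values on one batch, and its absolute value is at most $36^s$. Consequently

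$$E[(m-Y)p(z)]\le36^s\sqrt G. \tag{6}$$

If $Y\le m-D$, then $z=0$ and $p(z)=1$. If $m-D<Y\le m$, then $(m-Y)p(z)\ge0$. If $Y>m$, then $f>m-D$ within distance $D^{1/\alpha}$ of a maximizer, so $\theta\ge\min\{1,D^\gamma\}$. In this last case, since $kD^\gamma\le2^\gamma$,

$$z\ge\tfrac12\min\{1,gD^\gamma\}\ge2^{-\gamma-3}kD^\gamma/s,$$

and hence $p(z)\le\eta(D):=\min\{1,C(H/D)^{2\gamma}\}$. Combining the three cases with (4) and (6) gives

$$E[m-Y;\ m-Y\ge D]\le\eta(D)U+36^s\sqrt G.$$

Integrate over $0<D\le2b$. Since $\int_0^\infty\eta\le CH$, we obtain

$$E\big[(m-Y)^2;\ 0<m-Y\le2b\big]\le CHU+2b\,36^s\sqrt G.$$

Adding (4) and (5) proves (3). ■

THEOREM 3. *For every prior in $\mathcal P$, every $k\ge1$ and every positive multiple $n$ of $k$, the $k$-point and $k$-step algorithms satisfy*

$$EV_n\le C\rho(n,k).$$

*In particular, $EV_n\le Cn^{-\alpha/(\alpha+d)}$.*

*Proof.* Put $\nu=(\Lambda/n)^{1/(1+\gamma)}\le1$, so that $\rho=\rho(n,k)=\Lambda^{-2/\gamma}\nu$. Apply Lemma 2 with

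$$N=n\nu,\qquad s=1+\Big\lfloor\min\Big\{\frac{k-1}2,\ \frac{\log J}{20}\Big\}\Big\rfloor .$$

Then $sk\ge\Lambda/40$, and

$$H\le C\Lambda^{-1/\gamma},\qquad N^{-1/\gamma}=\Lambda^{-1/\gamma}\nu,\qquad N/k=\nu J\ge J^{1/2}.$$

Since $\log72<5$, we also have

$$36^sk^{-1/\gamma}=36^ss^{1/\gamma}H\le72^sH\le72J^{1/4}H\le72(\nu J)^{1/2}H.$$

Substitution in (3) yields

$$V\le C\big(\rho+\nu JG+\sqrt{\rho JG}\,\big).$$

Now $\nu\le(\log(eJ)/J)^{1/(1+\gamma)}$, which tends to zero as $J\to\infty$. By the inequality of arithmetic and geometric means, there is therefore $J_0=J_0(\alpha,d)\ge2$ such that for $J\ge J_0$ every prior in $\mathcal P$ satisfies

$$V\le C\rho+JG/128.$$

The posterior after $j$ rounds belongs to $\mathcal P$ almost surely, and either algorithm obtains at least half of the corresponding $G$. Taking expectations,

$$v_j\le C\rho+\frac J{64}(v_j-v_{j+1}).$$

Let $J'=\lfloor J/2\rfloor$ and average over $J'\le j<J$. Since $v_j$ is nonincreasing,

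$$v_J\le C\rho+v_{J'}/32. \tag{7}$$

Replacing $J$ by $J'$ decreases each of $n$ and $\Lambda$ by a factor of at most 3, so $\rho(J'k,k)\le16\rho(Jk,k)$. The ratios $u_J=v_J/\rho(Jk,k)$ thus satisfy $u_J\le C+u_{J'}/2$ for $J\ge J_0$.

The first round does at least as well as $S_k$. For $J<J_0$ this gives $v_J\le v_1\le k^{-2/\gamma}\le C\rho(Jk,k)$. By induction $u_J$ is bounded, uniformly in $k$. The final assertion holds because (1) is decreasing in $\Lambda$ and $\Lambda\ge1$. ■

The loss relative to the grid comes from the lower tail of $Y$. Under a Gaussian prior, Ehrhard's inequality bounds the lower tail in terms of the upper one, as in Paouris and Valettas (2018), and the loss disappears.

THEOREM 4. *Let $\mu$ be a Gaussian prior on $C(K)$ whose paths are almost surely $\alpha$-Hölder, with a random constant. Then the one-point myopic algorithm satisfies $EV_n\le C_\mu n^{-2\alpha/d}$ for all $n\ge1$, where $C_\mu$ may depend on $\mu$.*

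*Proof.* For any Gaussian measure and continuous convex functional $Y$, the function $y\mapsto\Phi^{-1}(P(Y\le y))$ is concave, where $\Phi$ is the standard normal distribution function (Ehrhard, 1983; Bogachev, 1998, Chapter 4). Hence the maximum $Y$ has the law of $F(Z)$, with $Z$ standard normal and $F$ convex and nondecreasing.

The function $u(z)=m-F(-z)$ is concave and nondecreasing, and $u(0)\ge0$ by Jensen's inequality. Thus $u(z)\le u(1)\max\{1,z\}$, and

$$E(m-Y)_+^2\le\tfrac32u(1)^2,\qquad \Phi(-1)u(1)\le E(m-Y)_+=E(Y-m)_+.$$

Since $\frac32\Phi(-1)^{-2}<60$, these inequalities and Lemma 1 give

$$V\le61\,E(Y-m)_+^2\le122\,E\big(Y-\max_{S_N}f\big)^2+122\,NG.$$

Every posterior is Gaussian, so this applies at each step. By Fernique's theorem the Hölder constant $A$ of $f$ has a finite second moment. Taking expectations,

$$v_j\le122\,(EA^2)\,N^{-2/\gamma}+244\,N(v_j-v_{j+1}).$$

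For $n\ge10^4$, take $N=n/10^4$ and average as in (7). This gives $v_n\le C(EA^2)n^{-2/\gamma}+v_{\lfloor n/2\rfloor}/20$. Since $(n/\lfloor n/2\rfloor)^{2/\gamma}\le9$, the result follows by induction. ■

## 4. Worst Case Priors

The random functions in this section consist of flat towers, one of which may carry a small needle. With small probability there are no towers at all, and this event accounts for at least half of the variance of $Y$. We correlate the needle with the pattern of towers so that, unless the needle itself is hit, a few observations almost never move the conditional mean of $Y$. We then add decoy sites whose gain is a little larger.

The pattern of towers comes from the following construction of Bogdanov et al. (2019). We include its short proof.

LEMMA 5. *Let $r\ge1$ be an integer and $M=16r^2$. There is a function $\psi$ on $\{0,1\}^M$, invariant under permutations of the coordinates, such that*

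$$\sum_x|\psi(x)|=1,\qquad\psi(0)\le-\tfrac14,\qquad\sum_x\psi(x)\varphi(x)=0$$

*for every polynomial $\varphi$ of degree at most $r$. For $r=1$ one may take $M=2$ instead.*

*Proof.* Let $\chi_A(x)=(-1)^{\sum_{i\in A}x_i}$, and let $\mathcal A$ be the family of subsets of $\{1,\dots,M\}$ of size less than $(M-r)/2$. Put

$$\psi=-\frac{\chi_{\{1,\dots,M\}}}{2^M|\mathcal A|}\Big(\sum_{A\in\mathcal A}\chi_A\Big)^2 .$$

Parseval's identity gives $\sum|\psi|=1$. The square involves only characters of degree less than $M-r$, so $\psi$ involves only characters of degree greater than $r$. Finally, each $\binom Mi2^{-M}$ is at most $M^{-1/2}$, and so

$$-\psi(0)=2^{-M}|\mathcal A|\ge\tfrac12\big(1-(r+1)M^{-1/2}\big)\ge\tfrac14 .$$

For $r=1$ and $M=2$ take $\psi(x)=-(-1)^{x_1+x_2}/4$. ■

Fix such $r,M,\psi$ and integers $g,\ell\ge1$, and put $L=Mg$. For an open cube $Q$ let

$$\tau_Q(t)=\tfrac13\operatorname{dist}(t,\mathbb R^d\setminus Q)^\alpha .$$

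In $[0,\frac12]^d$ choose $L$ disjoint open cubes of side $a=L^{-1/d}/4$, and divide them into $M$ families of $g$ cubes. Let $h=\frac13(a/4)^\alpha$. The *tower* on one of these cubes $Q$ is $\min\{\tau_Q,h\}$. It equals $h$ on the concentric cube of side $a/2$, inside which we fix $\ell$ disjoint open *small cubes* of side $a\ell^{-1/d}/4$. The *needle* on a small cube $R$ is $\tau_R$, and we denote its height by $2\delta$. Then

$$h\ge L^{-1/\gamma}/48,\qquad \tfrac14h\ell^{-1/\gamma}\le\delta\le\tfrac12h\ell^{-1/\gamma}. \tag{8}$$

Let $X\in\{0,1\}^M$ have the distribution

$$P(X=0)=\frac{\kappa|\psi(0)|}{h+\delta},\qquad P(X=x)=\frac{\kappa|\psi(x)|}{\delta}\quad(x\ne0),$$

where $\kappa\ge\delta$ is the normalizing constant. Choose $Q_i$ uniformly from the $i$th family, independently for different $i$ and independently of $X$. Set

$$f_0=\sum_{i=1}^MX_i\min\{\tau_{Q_i},h\}.$$

If $\psi(X)<0$, let $f_1=f_0$. If $\psi(X)>0$, choose uniformly an index $i$ with $X_i=1$, then choose uniformly a small cube $R\subset Q_i$, and let $f_1=f_0+\tau_R$.

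The maximum $Y=Y(X)$ of $f_1$ equals $0$ if $X=0$, equals $h+2\delta$ if $\psi(X)>0$, and equals $h$ otherwise. In every case

$$\big(Y(x)-h-\delta\big)P(X=x)=\kappa\psi(x). \tag{9}$$

Since $\sum\psi=0$, the mean is $m=h+\delta$. Also

$$V\ge m^2P(X=0)\ge\kappa m/4\ge\delta h/4\ge cL^{-2/\gamma}\ell^{-1/\gamma}. \tag{10}$$

LEMMA 6. *Let the observed function be $f_1$.*

*(a) Let $\varepsilon$ be the probability that a batch $B$ meets more than $r$ of the cubes $Q_i$. Then*

$$G(B)\le4V\Big(\varepsilon+\frac{k}{L\ell^{1+1/\gamma}}\Big).$$

*(b) If $k\le r$, every sequential plan of $k$ observations has gain at most $4Vk/\ell^{1+1/\gamma}$.*

*Proof.* Let $O_0$ and $O_1$ be the vectors of values obtained by applying the batch or plan to $f_0$ and to $f_1$. Each takes finitely many values. Put $\xi(o)=E(Y-m\mid O_1=o)$ if $P(O_1=o)>0$, and $\xi(o)=0$ otherwise. Then $|\xi|\le m$. Moreover $|\xi(o)|\le\delta$ for $o\ne0$, because a nonzero value excludes $X=0$. The gain is

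$$E[(Y-m)\xi(O_1)]=E[(Y-m)\xi(O_0)]+E\big[(Y-m)(\xi(O_1)-\xi(O_0))\big]. \tag{11}$$

By (9), the first term on the right equals

$$\kappa\,E\sum_x\psi(x)\,\xi\big(O_0(x,Q_1,\dots,Q_M)\big).$$

In case (a), if $B$ meets at most $r$ of the $Q_i$, then $O_0$ depends on at most $r$ coordinates of $x$, and the sum vanishes. The term is therefore at most $\kappa m\varepsilon\le4V\varepsilon$. In case (b), given the $Q_i$, each observation reads at most one coordinate of $x$. Thus $\xi(O_0)$ is computed by a decision tree of depth at most $r$. It is a polynomial of degree at most $r$, and the term is zero.

If $O_0\ne O_1$, there is a needle, and one of the sites used on $f_0$ lies in $R$. Both vectors are then nonzero, and $Y-m=\delta$. By (8) and (10), the second term in (11) is at most

$$2\delta^2P(O_0\ne O_1)\le4V\ell^{-1/\gamma}P(O_0\ne O_1).$$

In case (a) this probability is at most $k/(L\ell)$. Indeed, by the symmetry of $\psi$, the needle, when present, is uniformly distributed over all $L\ell$ small cubes. In case (b) it is at most $k/\ell$, as we see by conditioning on $f_0$ and on the tower that carries the needle. ■

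We now add the decoys. In $(\frac12,1)^d$ choose disjoint open cubes $D_{ij}$ for $i\ge1$ and $1\le j\le k$. Call $D_{i1},\dots,D_{ik}$ the $i$th *row*. Label the three possible values of $Y$ by $\lambda(Y)\in\{1,2,3\}$.

Let $\beta_1,\beta_2,\dots$ be Bernoulli variables with mean $q=1/(2J)$, and let the digits $W_{ij}$, $j<k$, be uniform on $\{0,1,2,3\}$. Take all of these independent of each other and of the preceding construction. Define the last digit $W_{ik}\in\{0,1,2,3\}$ of each row by

$$W_{i1}+\dots+W_{ik}\equiv\beta_i\lambda(Y)\pmod 4 .$$

Our prior is the law of

$$f=f_1-\sum_{i,j}\tfrac13W_{ij}\,\tau_{D_{ij}}. \tag{12}$$

A sum of nonnegative functions with disjoint supports equals their supremum. So the towers, the needle and the decoys each contribute at most $1/3$ to the Hölder constant, and the prior belongs to $\mathcal P$. The maximum of $f$ is still $Y$, and an observation in $D_{ij}$ reveals exactly the digit $W_{ij}$.

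LEMMA 7. *Suppose that every batch applied to $f_1$ has gain at most $G_1<qV$. Then under the prior (12) the $k$-point algorithm satisfies*

$$EV_{jk}=(1-q)^jV\qquad(j\ge0),$$

*however ties are broken. In particular $EV_n\ge V/2$. The same holds for the $k$-step algorithm if the hypothesis holds for all sequential plans of $k$ observations.*

*Proof.* Suppose that every round so far has read a complete new row and found the sum $0$ modulo 4. This says only that the corresponding $\beta_i$ vanish. The joint conditional law of $f_1$ and the unread rows is therefore their prior law.

Reading another complete row reveals $Y$ with probability $q$ and otherwise leaves its law unchanged, so it has gain $qV$. On the other hand, a collection of unread digits that omits at least one digit from each row consists of independent uniform variables, independent of $f_1$. Every other batch thus has gain at most $G_1$. The supremum is attained, and the algorithm reads a new row.

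For a sequential plan, let $A$ be the event that it reads a complete new row. Replace all unread digits by independent uniform digits $W'$, independent of $f_1$. This does not change the joint law of $f_1$ and the observations, apart from the last observation on $A$. Since completing a row uses all $k$ observations, $A$ depends on $W'$ alone. For fixed $W'$ outside $A$, the plan is a plan for observing $f_1$. Its gain is therefore at most $P(A)qV+(1-P(A))G_1$, and an optimal plan must have $P(A)=1$.

By induction, either algorithm reads new rows until it finds a nonzero sum. The posterior variance is $V$ before that time and $0$ afterwards. Finally, $(1-q)^J\ge1-qJ=\frac12$. ■

We can now show that Theorem 3 is sharp for every batch size.

THEOREM 8. *For every $k\ge1$ and every positive multiple $n$ of $k$, there is a prior in $\mathcal P$ under which the $k$-point myopic algorithm satisfies*

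$$EV_n\ge c\rho(n,k),$$

*however ties are broken.*

*Proof.* Take

$$r=\min\{k,\lceil\log(eJ)\rceil\},\quad M=16r^2,\quad g=\lceil21k/r\rceil,\quad\ell=\big\lceil(40n/L)^{\gamma/(1+\gamma)}\big\rceil .$$

Then $c\Lambda\le L\le C\Lambda$ and $k/(L\ell^{1+1/\gamma})\le1/(40J)$.

We next bound $\varepsilon$ in Lemma 6(a). If $r=k$, then $\varepsilon=0$. Otherwise $r\ge\log(eJ)$. The events that a given batch meets $Q_i$ are independent, and their probabilities add up to at most $k/g\le r/21$. Hence

$$\varepsilon\le\frac{(r/21)^{r+1}}{(r+1)!}\le\Big(\frac e{21}\Big)^{r+1}\le e^{-2(r+1)}\le\frac1{40J}.$$

Every batch applied to $f_1$ thus has gain at most $V/(5J)<qV$, and Lemma 7 gives $EV_n\ge V/2$.

Since $L\le C\Lambda\le Cn$, we have $\ell\le C(n/L)^{\gamma/(1+\gamma)}$. By (10),

$$V\ge cL^{-2/\gamma}(L/n)^{1/(1+\gamma)}\ge c\rho(n,k).\qquad■$$

In Calvin's random walk example, planning two steps ahead removes the error. The next theorem shows that no fixed length of plan improves the worst-case exponent.

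THEOREM 9. *For every $k\ge1$ and every positive multiple $n$ of $k$, there is a prior in $\mathcal P$ under which the values at $16k^2$ fixed sites determine $Y$, while the $k$-step algorithm satisfies*

$$EV_n\ge c\,k^{-4\alpha/d}\,n^{-\alpha/(\alpha+d)},$$

*however ties are broken. For $k=1$ two fixed sites suffice.*

*Proof.* Take $r=k$, $g=1$ and $\ell=\lceil(10n)^{\gamma/(1+\gamma)}\rceil$. Let $M=16k^2$, or $M=2$ if $k=1$. The values at the centers of the $M$ tower cubes determine $X$, and hence $Y$. By Lemma 6(b), every plan applied to $f_1$ has gain at most $2V/(5J)<qV$. Lemma 7 and (10) give the bound. ■

The priors above depend on $n$. For the one-point algorithm, a single prior is nearly as bad at all times.

EXAMPLE 1. Let $\mu_j$ be the prior of Theorem 9 for $k=1$ and $n=2^j$, using the same tower and decoy cubes for all $j\ge1$. Draw an index $I$ with $P(I=j)$ proportional to $j^{-4}$, draw a function from $\mu_I$, and add the constant $2I$. The resulting prior belongs to $\mathcal P$. Functions drawn from $\mu_j$ have absolute value less than 1, so every observation reveals $I$. The values at the two tower centers still determine the maximum.

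The gain of a first observation at $t$ is

$$\operatorname{Var}E(Y\mid I)+\sum_jP(I=j)\,G^{(j)}(t),$$

where $G^{(j)}$ is the gain under $\mu_j$. Each $G^{(j)}$ is maximized exactly on the decoy cubes. Given $I=j$, the algorithm therefore behaves from the first step as a myopic algorithm for $\mu_j$. Taking $j=\lceil\log_2n\rceil$ in Lemma 7, we obtain

$$EV_n\ge c\,n^{-\alpha/(\alpha+d)}(\log n)^{-4}\qquad\text{for all }n\ge2.\qquad■$$

## 5. Conclusions

Theorems 3 and 8 identify (1) as the order of the worst-case mean squared error of the $k$-point myopic algorithm over $\mathcal P$. For Calvin's algorithm on Lipschitz functions of one variable, the guarantee is $n^{-1/2}$ and cannot be improved, although a grid gives $n^{-2}$. Batches or plans of fixed length leave the exponent unchanged. A better guarantee requires an assumption on the distribution of the function, and Theorem 4 shows that a Gaussian prior is enough for the grid rate.

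All of these results concern averages under the prior, rather than consistency at each individual function. For the $k$-step algorithm our bounds match in $n$ for fixed $k$, but they do not determine the dependence on $k$. We have not treated algorithms that look several steps ahead and replan after every observation.
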